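# Exact Lipschitz moduli for split feasibility and split equality problems, including the zero solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong, Xu and Yen characterized the Lipschitz-likeness of the solution maps of finite-dimensional convex split feasibility and split equality problems at nonzero solutions. At the zero solution their condition is only sufficient. We give necessary and sufficient conditions at every solution and compute the exact Lipschitz modulus. The results hold for closed convex sets in Banach spaces and for arbitrary closed sets in Asplund spaces. At the zero solution the modulus is the reciprocal of a curvature constant, which we evaluate for finite-dimensional sets described by $C^2$ constraints. For convex sets, one condition covers all solutions: Robinson's qualification must hold at each nearby solution $x$ with a margin proportional to $\|x\|^2$. Examples illustrate the results.

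## 1. Introduction

Let $X,Y,Z$ be nonzero real Banach spaces, and let $C\subset X$ and $Q\subset Y$ be nonempty closed sets. The *split feasibility problem* (SFP) of Censor and Elfving [4] asks for a point of
$$S_1(A):=\{x\in C: Ax\in Q\},\qquad A\in L(X,Y).$$
The *split equality problem* (SEP) of Moudafi [14] asks for a point of
$$S(A,B):=\{(x,y)\in C\times Q: Ax=By\},\qquad A\in L(X,Z),\ B\in L(Y,Z).$$
In applications the operators are known only approximately, so one wants to know how fast these sets move with them.

A set-valued map $\Phi$ between normed spaces is *Lipschitz-like* [1] at a point $(\bar a,\bar x)$ of its graph if, for some $\ell>0$ and some neighborhoods $U$ of $\bar a$ and $V$ of $\bar x$,
$$\Phi(a')\cap V\subset\Phi(a)+\ell\|a'-a\|\,\mathbb B\qquad\forall a,a'\in U. \tag{1.1}$$
Here $\mathbb B$ is the closed unit ball. The infimum of all such $\ell$ is the *Lipschitz modulus* $\operatorname{lip}\Phi(\bar a,\bar x)$. It is finite exactly when the property holds.

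Huong, Xu and Yen [10, Theorems 3.1 and 4.1] studied this property for convex sets in finite dimensions. They proved that the normal cone condition
$$(\bar A^{\mathrm T})^{-1}\big(-N(\bar x;C)\big)\cap N(\bar A\bar x;Q)=\{0\} \tag{1.2}$$
is sufficient for $S_1$ to be Lipschitz-like at $(\bar A,\bar x)$, and that it is necessary if $\bar x\ne0$. They obtained the analogous result for $S$. Their examples, in which the solution map is locally constant, show that necessity fails at zero. The sequel [11] treats problems with a perturbed right-hand side and normally regular sets, and again states necessity for nonzero solutions.

Uderzo [17] considers convex problems in Banach spaces and lets the sets vary as well. He obtains sufficient conditions and upper estimates of the modulus. His dual regularity condition yields an error bound
$$d(x,S_1(A))\le\mu\big(d(x,C)+d(Ax,Q)\big)\quad\text{for }(A,x)\text{ near }(\bar A,\bar x). \tag{1.3}$$
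For general parametric systems, such bounds are studied in [8], and directional sufficient conditions for Lipschitz-likeness are given in [9]. At $\bar x=0$, the bound (1.3) gives $d(x',S_1(A))\le\mu\|x'\|\,\|A'-A\|$ for small $x'\in S_1(A')$. It therefore detects stability there only when the modulus is zero.

The zero solution occurs whenever both sets contain the origin, and it then solves every perturbed problem. The difficulty is to control the small nonzero solutions that appear around it. We are not aware of an earlier characterization in this case. Our results are as follows.

* Theorem 3.1 gives $\operatorname{lip}S_1(\bar A,\bar x)$ at every solution. In Asplund spaces, and so in finite dimensions, it assumes only that the sets are closed.
* Theorem 3.2 gives a criterion for convex sets that involves no normal cones. In the setting of [10], $S_1$ is Lipschitz-like at $(\bar A,\bar x)$ **if and only if** there is $c>0$ such that
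$$c\|x\|^2\,\mathbb B_Y\subset Q-AC\quad\text{for all }(A,x)\text{ near }(\bar A,\bar x)\text{ with }x\in S_1(A).$$
* Theorem 4.1 expresses the modulus at zero through first and second derivatives of the constraints at the origin.
* Theorem 5.1 gives all three results for (SEP).

At nonzero solutions our formula is of a familiar type; compare [3] for linear inequality systems. The main novelty lies in the treatment of the zero solution and in Theorem 3.2. The proofs use Ekeland's principle as in regularity theory [12], and rank-one perturbations as in the study of the radius of regularity [5].

Section 2 lists the tools. Sections 3 and 4 concern (SFP), Section 5 concerns (SEP), and Section 6 concludes.

We write $\mathbb B(\bar x,r)$ for a closed ball, $d(x,\Omega)$ for the distance to a set, and $A^*$ for the adjoint. Spaces of operators carry the operator norm, and functionals carry the dual norm. For quantities in $[0,\infty]$ we use the conventions $\inf\emptyset=\infty$, $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$.

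## 2. Preliminaries

Let $\Omega$ be a closed subset of a Banach space and $z\in\Omega$. The *regular normal cone* $\widehat N(z;\Omega)$ consists of the functionals $z^*$ such that $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. For convex sets it is the normal cone of convex analysis. The regular normal cone to a product is the product of the regular normal cones. In finite dimensions, the *limiting normal cone* $N(z;\Omega)$ consists of the limits of $z_k^*\in\widehat N(z_k;\Omega)$ with $z_k\to z$. Both cones are empty if $z\notin\Omega$.

For each $x\in X\setminus\{0\}$, fix $j_x\in X^*$ with $\|j_x\|=1$ and $\langle j_x,x\rangle=\|x\|$. For $e\in Y$ and $x^*\in X^*$, let $e\otimes x^*$ be the operator $h\mapsto\langle x^*,h\rangle e$. Given $A\in L(X,Y)$ and $y\in Y$, put
$$A[x,y]:=A+\|x\|^{-1}(y-Ax)\otimes j_x .$$
Then
$$A[x,y]\,x=y,\qquad \|A[x,y]-A\|=\frac{\|y-Ax\|}{\|x\|}. \tag{2.1}$$

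We use three known theorems.

**Theorem 2.1** (Ekeland [6]). *Let $(E,d)$ be a complete metric space, $\varphi:E\to[0,\infty]$ lower semicontinuous, and $\varphi(z_0)<\infty$. Then some $\hat z\in E$ satisfies $\varphi(\hat z)+d(\hat z,z_0)\le\varphi(z_0)$ and $\varphi(\hat z)\le\varphi(z)+d(z,\hat z)$ for all $z\in E$.*

**Theorem 2.2.** *Let a convex Lipschitz function $\psi$ on a Banach space $E$ attain a local minimum over a closed set $\Omega$ at $\hat z$. Suppose that $\Omega$ is convex or that $E$ is Asplund. Then there are $z_i'\to\hat z$, $z_i\to\hat z$ with $z_i\in\Omega$, $\xi_i\in\partial\psi(z_i')$ and $z_i^*\in\widehat N(z_i;\Omega)$ such that $\|\xi_i+z_i^*\|\to0$.*

The convex case follows from the Moreau–Rockafellar sum rule. The Asplund case is Fabian's fuzzy sum rule [13, Lemma 2.32 and Theorem 2.33]. Reflexive spaces are Asplund, and so are finite products of Asplund spaces.

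**Theorem 2.3** (Robinson [15], Ursescu [18]). *Let $F:X\rightrightarrows Y$ have closed convex graph, with $0\in F(\bar x)$ and $0\in\operatorname{int}F(X)$. Then $0\in\operatorname{int}F(\mathbb B(\bar x,1))$.*

## 3. Split Feasibility Problems

Fix $\bar A\in L(X,Y)$ and $\bar x\in S_1(\bar A)$. Let
$$\mathcal N:=\{(x,y,p,v): x\in C,\ y\in Q,\ p\in\widehat N(x;C),\ v\in\widehat N(y;Q),\ \|v\|=1\}.$$
Define
$$\alpha:=\inf\ \liminf_{k\to\infty}\|\bar A^*v_k+p_k\|,$$
where the infimum is over the sequences $(x_k,y_k,p_k,v_k)\in\mathcal N$ with $x_k\to\bar x$ and $y_k\to\bar A\bar x$.

When $\bar x=0$, call a sequence in $\mathcal N$ *critical* if
$$0\ne x_k\to0,\qquad \frac{\|y_k-\bar Ax_k\|}{\|x_k\|}\to0,\qquad \|\bar A^*v_k+p_k\|\to0 .$$
Define
$$\kappa:=\inf\ \liminf_{k\to\infty}\frac{|h_k|}{\|x_k\|^2},\qquad h_k:=\langle p_k,x_k\rangle+\langle v_k,y_k\rangle, \tag{3.1}$$
where the infimum is over the critical sequences. Neither constant involves a perturbed operator.

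**Theorem 3.1.** *Suppose that $C$ and $Q$ are convex, or that $X$ and $Y$ are Asplund. Then*
$$\operatorname{lip}S_1(\bar A,\bar x)=\begin{cases}\|\bar x\|/\alpha&\text{if }\bar x\ne0,\\ 1/\kappa&\text{if }\bar x=0.\end{cases}$$
*Thus $S_1$ is Lipschitz-like at a nonzero solution if and only if $\alpha>0$, and at the zero solution if and only if $\kappa>0$.*

**Theorem 3.2.** *If $C$ and $Q$ are convex, the following are equivalent.*

(a) *$S_1$ is Lipschitz-like at $(\bar A,\bar x)$.*

(b) *Either $0\in\operatorname{int}(Q-\bar AC)$, or $S_1(\bar A)=\{0\}$ and $\kappa>0$.*

(c) *There are $c,\delta>0$ such that*
$$c\|x\|^2\,\mathbb B_Y\subset Q-A\big(C\cap\mathbb B(\bar x,1)\big) \tag{3.2}$$
*whenever $\|A-\bar A\|\le\delta$ and $x\in S_1(A)\cap\mathbb B(\bar x,\delta)$.*

*If $\dim X<\infty$, the set $C\cap\mathbb B(\bar x,1)$ in (3.2) may be replaced by $C$.*

**Remark 3.1.** In finite dimensions, passing to convergent subsequences gives
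$$\alpha=\inf\{\|\bar A^{\mathrm T}v+p\|: p\in N(\bar x;C),\ v\in N(\bar A\bar x;Q),\ \|v\|=1\},$$
and the infimum is attained if it is finite. So $\alpha>0$ is exactly (1.2). If $\bar x=0$ and $\alpha>0$, there is no critical sequence and the modulus is zero. Hence Theorem 3.1 contains [10, Theorem 4.1].

For convex sets in finite dimensions, the left-hand side of (1.2) equals $N(0;Q-\bar AC)$. So (1.2) is Robinson's condition $0\in\operatorname{int}(Q-\bar AC)$. By Theorem 3.2, it is necessary at the zero solution too, as soon as the problem has some nonzero solution.

The first example is stable although both (1.2) and (1.3) fail.

**Example 3.1.** Let $X=Y$ be a Hilbert space of dimension at least two. Take a unit vector $e$, numbers $r,s>0$, and
$$C=\mathbb B(re,r),\qquad Q=\mathbb B(-se,s),\qquad \bar A=I.$$
Then $S_1(I)=\{0\}$, and $e$ belongs to the left-hand side of (1.2). Along any critical sequence,
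$$\langle p_k,x_k\rangle=\frac{\|p_k\|\,\|x_k\|^2}{2r},\qquad \langle v_k,y_k\rangle=\frac{\|y_k\|^2}{2s},\qquad \|p_k\|\to1,\qquad \frac{\|y_k\|}{\|x_k\|}\to1 .$$
Critical sequences exist: for a unit vector $u\perp e$, take boundary points $x_k,y_k$ of the form $u/k+O(k^{-2})$, with their unit outer normals. Therefore $\kappa=\frac1{2r}+\frac1{2s}$ and
$$\operatorname{lip}S_1(I,0)=\frac{2rs}{r+s}.$$
Since the modulus is positive, (1.3) cannot hold.

The second example shows that quadratic growth of the boundary does not suffice.

**Example 3.2.** Put $t_k=1/k!$. Let $f:\mathbb R\to\mathbb R$ be the even convex function that equals $t^2$ at $0$, at the points $t_k$ and on $[1,\infty)$, and is affine on each $[t_{k+1},t_k]$. Then $f(t)\ge t^2$ everywhere. Let $C\subset\mathbb R^2$ be its epigraph, $Q=\{0\}\subset\mathbb R$, and $\bar A=(0\ \ 1)$. The sequence
$$x_k=(t_k,t_k^2),\qquad y_k=0,\qquad p_k=(t_k+t_{k+1},-1),\qquad v_k=1$$
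is critical, and $h_k=t_kt_{k+1}=o(t_k^2)$. So $\kappa=0$, and $S_1$ is not Lipschitz-like at $(\bar A,0)$.

The proofs rest on two lemmas. Call a sequence $(A_k,x_k,p_k,v_k)$ *admissible* if
$$A_k\to\bar A,\qquad 0\ne x_k\to\bar x,\qquad (x_k,A_kx_k,p_k,v_k)\in\mathcal N .$$
The first lemma is a counterpart, for $S_1$, of the neighborhood coderivative criterion [13, Theorem 4.7]. We prove it directly, because no qualification condition is available at $x=0$ and the spaces need not be Asplund.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, $\operatorname{lip}S_1(\bar A,\bar x)$ equals*
$$L:=\sup\ \limsup_{k\to\infty}\frac{\|x_k\|}{\|A_k^*v_k+p_k\|},$$
*where the supremum is over the admissible sequences.*

*Proof.* (*The modulus is at least $L$.*) Let (1.1) hold for $S_1$ with constant $\ell$ and open sets $U,V$. Take $A\in U$ and $x\in V\setminus\{0\}$ with $(x,Ax,p,v)\in\mathcal N$. For a unit vector $e\in Y$ and small $t>0$, put $A_t=A+t\,e\otimes j_x$. There is $x_t\in S_1(A_t)$ with $\|x_t-x\|\le\ell t$. Since $\|A_tx_t-Ax\|=O(t)$, the definition of regular normals gives
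$$\langle A^*v+p,x_t-x\rangle+t\langle v,e\rangle\langle j_x,x_t\rangle=\langle p,x_t-x\rangle+\langle v,A_tx_t-Ax\rangle\le o(t).$$
Divide by $t$, let $t\downarrow0$, and take the supremum over $e$. This gives $\|x\|\le\ell\|A^*v+p\|$, and hence $L\le\ell$.

(*The modulus is at most $L$.*) We first prove a claim.

**Claim.** *Let $\ell>0$, $x'\in S_1(A')$, $\tau=\|A-A'\|$, and $d(x',S_1(A))>\ell\tau$. Then there are $\widetilde A$, $x\ne0$, $p$, $v$ with $(x,\widetilde Ax,p,v)\in\mathcal N$ and*
$$\|\widetilde A-A\|\le2\tau,\qquad\|x-x'\|\le2\ell\tau,\qquad\|\widetilde A^*v+p\|\le(\ell^{-1}+\tau)\|x\|.$$

Note that $\tau>0$. On $C\times Q$ define
$$\varphi(x,y):=\inf\{s\ge0:\|Ax-y\|\le s\|x\|\}.$$
This function has closed sublevel sets. It equals $\|Ax-y\|/\|x\|$ if $x\neq0$, and it is $0$ or $\infty$ if $x=0$. It vanishes only where $Ax=y$, and $\varphi(x',A'x')\le\tau$.

Fix $\varepsilon>0$. Apply Theorem 2.1 at $(x',A'x')$, with the metric induced by the norm $\ell^{-1}\|x\|+\varepsilon\|y\|$. We obtain $(\hat x,\hat y)\in C\times Q$ such that, with $s:=\varphi(\hat x,\hat y)$,
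$$s+\ell^{-1}\|\hat x-x'\|\le\tau,\qquad s\le\varphi(x,y)+\ell^{-1}\|x-\hat x\|+\varepsilon\|y-\hat y\|\quad\text{on }C\times Q. \tag{3.3}$$
The first inequality shows that $\hat x\notin S_1(A)$. Hence $0<s\le\tau$, and so $\hat x\ne0$ and $A\hat x\ne\hat y$.

Put $j=j_{\hat x}$ and $r=(1+\varepsilon)\|\hat x\|$. Multiply the second inequality in (3.3) by $\|x\|$, and use $\langle j,x\rangle\le\|x\|\le r$ for $x$ near $\hat x$. It follows that the convex Lipschitz function
$$\psi(x,y):=\|Ax-y\|-s\langle j,x\rangle+r\ell^{-1}\|x-\hat x\|+r\varepsilon\|y-\hat y\|$$
attains the local minimum value $0$ over $C\times Q$ at $(\hat x,\hat y)$.

Apply Theorem 2.2 and the convex sum and chain rules. They give points $(a_i,b_i)\to(\hat x,\hat y)$, points $(x_i,y_i)\to(\hat x,\hat y)$ of $C\times Q$, normals $p_i\in\widehat N(x_i;C)$ and $v_i\in\widehat N(y_i;Q)$, and subgradients $w_i$ of the norm of $Y$ at $Aa_i-b_i$, such that
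$$\limsup_i\|A^*w_i-sj+p_i\|\le r\ell^{-1},\qquad\limsup_i\|v_i-w_i\|\le r\varepsilon. \tag{3.4}$$
For large $i$ we have $Aa_i\ne b_i$, so $\|w_i\|=1$ and $\langle w_i,Aa_i-b_i\rangle=\|Aa_i-b_i\|$. Consequently $\langle w_i,Ax_i-y_i\rangle\to s\|\hat x\|$. For large $i$ put
$$\widetilde A_i:=A-\frac{(Ax_i-y_i)\otimes j}{\langle j,x_i\rangle}.$$
Then $\widetilde A_ix_i=y_i$, $\|\widetilde A_i-A\|\to s$, and $\|\widetilde A_i^*w_i-(A^*w_i-sj)\|\to0$. If $r\varepsilon<1$, then (3.4) yields
$$\limsup_i\frac{\|\widetilde A_i^*v_i+p_i\|}{\|v_i\|\,\|x_i\|}\le\frac{(1+\varepsilon)\big(\ell^{-1}+\varepsilon(\|A\|+\tau)\big)}{1-r\varepsilon}.$$
We have $r\le(1+\varepsilon)(\|x'\|+\ell\tau)$. So, for small $\varepsilon$, indeed $r\varepsilon<1$, and the right-hand side is less than $\ell^{-1}+\tau$. Taking $i$ large and dividing $(p_i,v_i)$ by $\|v_i\|$ proves the claim.

Now let $0<\ell<\operatorname{lip}S_1(\bar A,\bar x)$. There are $A_k,A_k'\to\bar A$ and $x_k'\in S_1(A_k')$ with $x_k'\to\bar x$ and $d(x_k',S_1(A_k))>\ell\|A_k-A_k'\|$. Applying the claim for each $k$ gives an admissible sequence whose upper limit in the definition of $L$ is at least $\ell$. Thus $L\ge\ell$. $\square$

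The second lemma explains why a curvature appears. A small correction of rank at most two removes all of the dual residual except its value at $x_k$.

**Lemma 3.2.** *For every critical sequence there are operators $A_k\to\bar A$ such that*
$$A_kx_k=y_k,\qquad\|A_k^*v_k+p_k\|=|h_k|/\|x_k\|.$$

*Proof.* Put $A_k'=\bar A[x_k,y_k]$ and $g_k=(A_k')^*v_k+p_k$. By (2.1) and criticality, $A_k'\to\bar A$, $\|g_k\|\to0$ and $\langle g_k,x_k\rangle=h_k$. The functional
$$f_k:=g_k-\frac{h_k}{\|x_k\|}\,j_{x_k}$$
vanishes at $x_k$, and $\|f_k\|\le2\|g_k\|$. Choose $e_k\in Y$ with $\langle v_k,e_k\rangle=1$ and $\|e_k\|\le2$, and set $A_k=A_k'-e_k\otimes f_k$. Then $A_k\to\bar A$, $A_kx_k=y_k$, and
$$A_k^*v_k+p_k=g_k-f_k=\frac{h_k}{\|x_k\|}\,j_{x_k}.\qquad\square$$

**Proof of Theorem 3.1.** By Lemma 3.1, it suffices to compute $L$.

(*Nonzero solution.*) An admissible sequence gives, with $y_k=A_kx_k$, a sequence as in the definition of $\alpha$. Conversely, such a sequence gives an admissible one, with $A_k=\bar A[x_k,y_k]$ for large $k$. In both cases $\|A_k^*v_k-\bar A^*v_k\|\to0$. Hence $L=\|\bar x\|/\alpha$.

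(*Zero solution.*) Lemma 3.2 turns each critical sequence into an admissible one with
$$\frac{\|x_k\|}{\|A_k^*v_k+p_k\|}=\frac{\|x_k\|^2}{|h_k|}.$$
Hence $L\ge1/\kappa$.

For the reverse inequality, take an admissible sequence whose upper limit $\lambda$ is positive. Pass to a subsequence along which $\lambda$ is the limit. Since $x_k\to0$, we have $\|A_k^*v_k+p_k\|\to0$. So $(x_k,A_kx_k,p_k,v_k)$ is critical. Moreover,
$$|h_k|=|\langle A_k^*v_k+p_k,x_k\rangle|\le\|A_k^*v_k+p_k\|\,\|x_k\|.$$
This gives $\kappa\le1/\lambda$, and therefore $L\le1/\kappa$. $\square$

**Proof of Theorem 3.2.** Let $(x,y,p,v)\in\mathcal N$ and $(x'',y'')\in C\times Q$. By convexity, $\langle p,x''-x\rangle+\langle v,y''-y\rangle\le0$. Hence, for every $A\in L(X,Y)$,
$$\langle v,y''-Ax''\rangle\le\langle v,y-Ax\rangle+\|A^*v+p\|\,\|x''-x\|. \tag{3.5}$$

(b)$\Rightarrow$(a). Under the second alternative, Theorem 3.1 applies directly. Under the first, apply Theorem 2.3 to the map that equals $Q-\bar Ax$ for $x\in C$ and is empty elsewhere. It gives $r>0$ with
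$$r\mathbb B_Y\subset Q-\bar A\big(C\cap\mathbb B(\bar x,1)\big).$$
By (3.5), every $(x,y,p,v)\in\mathcal N$ then satisfies
$$r\le\|y-\bar Ax\|+\|\bar A^*v+p\|\,(1+\|x-\bar x\|).$$
Thus $\alpha\ge r$. If $\bar x=0$, this excludes critical sequences. In either case Theorem 3.1 gives (a).

(a)$\Rightarrow$(c). Choose $\ell>0$ and $\delta\in(0,\frac12]$ so that (1.1) holds with $U=\mathbb B(\bar A,2\delta)$ and $V=\mathbb B(\bar x,\delta)$. Put
$$\theta:=\frac{\min\{\delta,1/(2\ell)\}}{1+\|\bar x\|}.$$
Let $(A,x)$ be as in (c). The right-hand side of (3.2) is convex and contains $0$, so we may assume $x\neq0$.

For a unit vector $e\in Y$, the operator $A'=A+\theta\|x\|\,e\otimes j_x$ lies in $U$. So there is $x'\in S_1(A')$ with
$$\|x'-x\|\le\ell\theta\|x\|\le\tfrac12\min\{1,\|x\|\}.$$
Then $x'\in C\cap\mathbb B(\bar x,1)$ and $\langle j_x,x'\rangle\ge\|x\|/2$. The right-hand side of (3.2) contains
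$$A'x'-Ax'=\theta\|x\|\langle j_x,x'\rangle\,e .$$
As $e$ is arbitrary, (3.2) holds with $c=\theta/2$.

(c)$\Rightarrow$(b). We treat both forms of (c). If $S_1(\bar A)\ne\{0\}$, this convex set has nonzero points arbitrarily close to $\bar x$. Then (c) with $A=\bar A$ gives $0\in\operatorname{int}(Q-\bar AC)$.

Assume now that $S_1(\bar A)=\{0\}$, so that $\bar x=0$, $0\in C$ and $0\in Q$. We prove that $\kappa>0$.

*Step 1: localization.* We may assume $\delta\le1$. Put $\rho=\delta$ and keep $\rho$ fixed. We find a convex neighborhood $C_0$ of $0$ relative to $C$ such that, after decreasing $c$ and $\delta$,
$$\big[\|A-\bar A\|\le\delta,\ x\in C_0,\ Ax\in Q\big]\ \Longrightarrow\ \big[\|x\|\le\rho,\ \ c\|x\|^2\mathbb B_Y\subset Q-AC_0\big]. \tag{3.6}$$

Under (3.2), take $C_0=C\cap\rho\mathbb B_X$ and replace $c$ by $\rho c$. This works because $\rho\big(Q-A(C\cap\mathbb B_X)\big)\subset Q-AC_0$.

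In the finite-dimensional form, take $C_0=C$. It suffices to show that $S_1(A)\subset\rho\mathbb B_X$ for $A$ near $\bar A$. Otherwise, by convexity, there would be $A_k\to\bar A$ and $x_k\in S_1(A_k)$ with $\|x_k\|=\rho$. A cluster point of $(x_k)$ would be a nonzero element of $S_1(\bar A)$.

Finally, decrease $c$ so that $c\rho\le\delta$.

*Step 2: a nearly largest approximate solution.* Take a critical sequence and the operators $A_k$ of Lemma 3.2. Fix $k$ so large that $\|A_k-\bar A\|\le\delta/2$ and $x_k\in C_0$, and drop the index $k$. Consider
$$E:=\Big\{(x',y')\in C_0\times Q:\ 0<\|x'\|\le3\rho,\ \ \|y'-Ax'\|\le\frac c6\|x'\|^2\Big\}.$$
By (3.6), $E$ contains $(x,y)$. Choose $(x',y')\in E$ such that $R:=\|x'\|$ satisfies
$$R\ge\|x\|,\qquad 3R>\sup\{\|a\|:(a,b)\in E\}. \tag{3.7}$$
By (2.1), the operator $A'=A[x',y']$ satisfies $A'x'=y'$ and $\|A'-A\|\le cR/6\le\delta/2$. So (3.6) applies to $(A',x')$. It gives $R\le\rho$ and $cR^2\mathbb B_Y\subset Q-A'C_0$.

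*Step 3: the estimate.* Let $b\in Y$ with $\|b\|\le cR^2$, and write $b=y''-A'x''$ with $(x'',y'')\in C_0\times Q$. We claim that $\|x''\|<3R$. If not, put $\lambda=3R/\|x''\|\le1$. Then $\lambda(x'',y'')\in C_0\times Q$, $\|\lambda x''\|=3R\le3\rho$, and
$$\|\lambda y''-A(\lambda x'')\|\le\|b\|+3R\|A'-A\|\le\tfrac32cR^2=\tfrac c6(3R)^2 .$$
So $\lambda(x'',y'')\in E$, contrary to (3.7).

Hence $\|x''-x\|\le4R$. From (3.5), with $y=Ax$, and from Lemma 3.2,
$$\langle v,b\rangle\le\langle v,y''-Ax''\rangle+\|A'-A\|\,\|x''\|\le4R\,\frac{|h|}{\|x\|}+\frac{cR^2}2 .$$
The supremum of the left-hand side over $b$ is $cR^2$. Therefore
$$|h|\ge\frac{cR\|x\|}8\ge\frac c8\|x\|^2.$$
This holds for all large $k$ along every critical sequence, so $\kappa\ge c/8$. $\square$

## 4. Second-Order Conditions

In this section $X=\mathbb R^n$ and $Y=\mathbb R^m$, with any norms, and $\bar x=0$. We compute $\kappa$ from data at the origin alone.

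Let $\Omega$ be a closed subset of a finite-dimensional space with $0\in\Omega$. We say that $\Omega$ is *$C^2$-representable* if it coincides near $0$ with $g^{-1}(K)$, where $K$ is a closed cone in a finite-dimensional space, $g$ is a $C^2$ map with $g(0)=0$, and one of the following holds:

* **(R1)** $\nabla g(0)$ is surjective;
* **(R2)** $K$ is convex polyhedral, and $d(z,\Omega)\le\mu\,d(g(z),K)$ for some $\mu>0$ and all $z$ near $0$.

Case (R1) includes all closed cones, convex or not, and the $C^2$-cone reducible sets of [2]. Case (R2) includes convex polyhedra, and finite systems of $C^2$ equations and inequalities that satisfy the Mangasarian–Fromovitz condition.

Put
$$\Lambda(w,z^*):=\{\lambda\in N(\nabla g(0)w;K):\nabla g(0)^{\mathrm T}\lambda=z^*\},\qquad\Gamma_\Omega:=\{(w,z^*):\Lambda(w,z^*)\ne\emptyset\}.$$
For $(w,z^*)\in\Gamma_\Omega$, define
$$q_\Omega(w,z^*):=\sup_{\lambda\in\Lambda(w,z^*)}\langle\lambda,\nabla^2g(0)(w,w)\rangle .$$
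This is the curvature term familiar from second-order optimality conditions [2]. Lemma 4.1 below shows that it is finite and independent of the representation. The set of *critical pairs* is
$$\mathcal P:=\{(u,v):\|u\|=\|v\|=1,\ (u,-\bar A^{\mathrm T}v)\in\Gamma_C,\ (\bar Au,v)\in\Gamma_Q\}.$$

**Theorem 4.1.** *Let $C$ and $Q$ be $C^2$-representable. Then $S_1$ is Lipschitz-like at $(\bar A,0)$ if and only if*
$$q_C(u,-\bar A^{\mathrm T}v)+q_Q(\bar Au,v)\ne0\qquad\forall(u,v)\in\mathcal P. \tag{4.1}$$
*Moreover,*
$$\operatorname{lip}S_1(\bar A,0)=\sup_{(u,v)\in\mathcal P}\frac{2}{|q_C(u,-\bar A^{\mathrm T}v)+q_Q(\bar Au,v)|}.$$

**Remark 4.1.** Suppose that $C$ and $Q$ coincide near $0$ with cones. Then $q_C=q_Q=0$, so (4.1) says that $\mathcal P=\emptyset$. In this case every critical pair gives nonzero solutions $tu$ for small $t>0$. Combining this with Theorem 3.2 settles the case of convex polyhedra and closed convex cones: $S_1$ is Lipschitz-like at $(\bar A,0)$ if and only if (1.2) holds or $S_1(\bar A)=\{0\}$.

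**Example 4.1.** Use Euclidean norms. For $\beta\in\mathbb R$, let
$$C=\{x\in\mathbb R^3:x_2\ge x_1^2,\ x_3\ge\beta x_1^2\},\qquad Q=\{0\}\subset\mathbb R^2,\qquad\bar Ax=(x_2,x_3).$$
Both sets satisfy (R1). The critical pairs consist of $u=(\pm1,0,0)$ and the unit vectors $v\in\mathbb R^2_+$. The sum in (4.1) is $2(v_1+\beta v_2)$. Hence $S_1$ is Lipschitz-like at $(\bar A,0)$ exactly when $\beta>0$, and then the modulus is $\max\{1,1/\beta\}$.

The normal cone to $C$ at $0$ does not depend on $\beta$. So no condition on $\bar A$ and the normal cones at the solution alone can decide stability at zero. This is true even for convex sets, as the cases $\beta=0$ and $\beta=1$ show.

The theorem follows from the next lemma. Under (R2), the maximality of limits of multipliers is a known device; see the directional multiplier sets in [7].

**Lemma 4.1.** *Let $\Omega$ be $C^2$-representable, and let $0<t_k\to0$.*

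(i) *If $z_k\in\Omega$, $z_k/t_k\to w$, $z_k^*\in\widehat N(z_k;\Omega)$ and $z_k^*\to z^*$, then $(w,z^*)\in\Gamma_\Omega$ and*
$$\langle z_k^*,z_k\rangle/t_k^2\to\tfrac12q_\Omega(w,z^*)\in\mathbb R .$$

(ii) *Such sequences exist for every $(w,z^*)\in\Gamma_\Omega$.*

*Proof.* The statement does not depend on the norms, so we use Euclidean ones. Write $G=\nabla g(0)$ and $H=\nabla^2g(0)(w,w)$. Under (R1), the change of coordinates formula [16, Exercise 6.7] gives
$$\widehat N(z;\Omega)=\nabla g(z)^{\mathrm T}\widehat N(g(z);K)\qquad\text{for }z\in\Omega\text{ near }0. \tag{4.2}$$

(i) We first show that, for large $k$, $z_k^*=\nabla g(z_k)^{\mathrm T}\lambda_k$ with a bounded sequence $\lambda_k\in\widehat N(g(z_k);K)$. Under (R1) this follows from (4.2) and the surjectivity of $G$.

Under (R2), let $T_k$ be the tangent cone to $K$ at $g(z_k)$. For any vector $a$, compare $z_k+ta$ with a nearest point of $\Omega$ and use the error bound. This gives
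$$\langle z_k^*,a\rangle\le\|z_k^*\|\liminf_{t\downarrow0}\frac{d(z_k+ta,\Omega)}t\le\mu\|z_k^*\|\,d(\nabla g(z_k)a,T_k).$$
As a function of $a$, the last expression is the support function of the compact convex set
$$\mu\|z_k^*\|\,\nabla g(z_k)^{\mathrm T}\big(N(g(z_k);K)\cap\mathbb B\big).$$
So $z_k^*$ belongs to this set, as required.

Since $K$ is a cone, $\langle\lambda_k,g(z_k)\rangle=0$ and $\lambda_k\in\widehat N(g(z_k)/t_k;K)$. Also $g(z_k)/t_k\to Gw$. Every subsequence therefore has a further subsequence along which $\lambda_k\to\lambda\in\Lambda(w,z^*)$. Along it, Taylor's formula gives
$$\langle z_k^*,z_k\rangle=\langle\lambda_k,\nabla g(z_k)z_k-g(z_k)\rangle=\tfrac12t_k^2\langle\lambda,H\rangle+o(t_k^2).$$

It remains to check that $\langle\lambda,H\rangle=q_\Omega(w,z^*)$. Under (R1), $\Lambda(w,z^*)$ is a singleton. Under (R2), $K$ has finitely many normal cones, so we may assume that $N(g(z_k);K)$ is constant. This cone contains $\lambda$, and hence $\langle\lambda,g(z_k)\rangle=0$. Any $\lambda'\in\Lambda(w,z^*)$ lies in the polar cone of $K$ and satisfies $G^{\mathrm T}(\lambda'-\lambda)=0$. Thus
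$$0\ge\langle\lambda'-\lambda,g(z_k)\rangle=\tfrac12t_k^2\langle\lambda'-\lambda,H\rangle+o(t_k^2),$$
and so $\langle\lambda',H\rangle\le\langle\lambda,H\rangle$.

(ii) Let $\lambda\in\Lambda(w,z^*)$. Under (R1), choose $a_k\in K$ and $\lambda_k\in\widehat N(a_k;K)$ with $a_k\to Gw$ and $\lambda_k\to\lambda$. Let $P$ be the orthogonal projector onto $\ker G$. The map $z\mapsto(g(z),Pz)$ is a local diffeomorphism at $0$. Its local inverse gives, for large $k$, points $z_k$ with
$$g(z_k)=t_ka_k,\qquad Pz_k=t_kPw,\qquad z_k/t_k\to w.$$
By (4.2), we can take $z_k^*=\nabla g(z_k)^{\mathrm T}\lambda_k$.

Under (R2), the cone $T=G^{-1}(K)$ is convex, $w\in T$, and $z^*\in N(w;T)$. So $w$ is the unique point of $T$ nearest to $w+z^*$. Let $z_k$ be a point of $\Omega$ nearest to $t_k(w+z^*)$. The error bound gives $d(t_kw,\Omega)=o(t_k)$, and hence
$$\limsup_k\|w+z^*-z_k/t_k\|\le\|z^*\|.$$
Thus $z_k/t_k$ is bounded, and its cluster points lie in $T$. By the last inequality they all equal $w$. The vectors $z_k^*=w+z^*-z_k/t_k$ belong to $\widehat N(z_k;\Omega)$, by the choice of $z_k$, and tend to $z^*$. $\square$

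**Proof of Theorem 4.1.** Denote the sum in (4.1) by $q(u,v)$.

Let $(u,v)\in\mathcal P$. Apply Lemma 4.1(ii), with $t_k=1/k$, to $C$ at $(u,-\bar A^{\mathrm T}v)$ and to $Q$ at $(\bar Au,v)$. Divide the resulting normals $p_k,v_k$ by $\|v_k\|$, which tends to $1$. We obtain a critical sequence, and Lemma 4.1(i) gives $h_k/\|x_k\|^2\to q(u,v)/2$. Hence $\kappa\le|q(u,v)|/2<\infty$.

Conversely, let $\kappa<\infty$. A diagonal choice in (3.1) gives a critical sequence with $|h_k|/\|x_k\|^2\to\kappa$. Put $t_k=\|x_k\|$, and pass to a subsequence with $x_k/t_k\to u$ and $v_k\to v$. Then $y_k/t_k\to\bar Au$ and $p_k\to-\bar A^{\mathrm T}v$. By Lemma 4.1(i), $(u,v)\in\mathcal P$ and $\kappa=|q(u,v)|/2$.

Therefore $\kappa=\frac12\inf_{\mathcal P}|q|$, and the infimum is attained if $\mathcal P\ne\emptyset$. Both assertions now follow from Theorem 3.1. $\square$

## 5. Split Equality Problems

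We use the norms $\|(x,y)\|=\|x\|+\|y\|$ and $\|(A,B)\|=\max\{\|A\|,\|B\|\}$. Fix $(\bar x,\bar y)\in S(\bar A,\bar B)$. Consider sequences
$$x_k\in C,\quad y_k\in Q,\quad p_k\in\widehat N(x_k;C),\quad v_k\in\widehat N(y_k;Q),\quad z_k\in Z^*,\quad\|z_k\|=1,$$
and put
$$t_k=\|(x_k,y_k)\|,\qquad r_k=\max\{\|\bar A^*z_k+p_k\|,\ \|\bar B^*z_k-v_k\|\}.$$
Let $\alpha_E$ be the infimum of $\liminf_k r_k$ over those sequences with $(x_k,y_k)\to(\bar x,\bar y)$. When $(\bar x,\bar y)=(0,0)$, let $\kappa_E$ be the infimum of
$$\liminf_k\frac{|\langle p_k,x_k\rangle+\langle v_k,y_k\rangle|}{t_k^2}$$
over those with $0<t_k\to0$, $\|\bar Ax_k-\bar By_k\|/t_k\to0$ and $r_k\to0$.

**Theorem 5.1.** *Suppose that $C$ and $Q$ are convex, or that $X,Y,Z$ are Asplund.*

(i) *The Lipschitz modulus of $S$ at $((\bar A,\bar B),(\bar x,\bar y))$ equals $\|(\bar x,\bar y)\|/\alpha_E$ if $(\bar x,\bar y)\ne(0,0)$, and $1/\kappa_E$ otherwise.*

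(ii) *If $C$ and $Q$ are convex, each of the following conditions is necessary and sufficient for $S$ to be Lipschitz-like at this point.*

* *Either $0\in\operatorname{int}(\bar AC-\bar BQ)$, or $S(\bar A,\bar B)=\{(0,0)\}$ and $\kappa_E>0$.*
* *There is $c>0$ such that*
$$c\|(x,y)\|^2\,\mathbb B_Z\subset\{Ax'-By':(x',y')\in(C\times Q)\cap\mathbb B((\bar x,\bar y),1)\}$$
*for all $(A,B)$ near $(\bar A,\bar B)$ and all $(x,y)\in S(A,B)$ near $(\bar x,\bar y)$. If $X$ and $Y$ are finite-dimensional, the right-hand side may be replaced by $AC-BQ$.*

(iii) *Let all spaces be finite-dimensional, $(\bar x,\bar y)=(0,0)$, and $C,Q$ be $C^2$-representable. Then*
$$\kappa_E=\tfrac12\inf\big|q_C(u,-\bar A^{\mathrm T}z)+q_Q(w,\bar B^{\mathrm T}z)\big|,$$
*where the infimum is over the triples $(u,w,z)$ with*
$$\|(u,w)\|=\|z\|=1,\quad\bar Au=\bar Bw,\quad(u,-\bar A^{\mathrm T}z)\in\Gamma_C,\quad(w,\bar B^{\mathrm T}z)\in\Gamma_Q .$$
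*The map $S$ is Lipschitz-like at the zero solution if and only if the sum is nonzero for every such triple.*

**Remark 5.1.** In finite dimensions, $\alpha_E>0$ means that
$$(\bar A^{\mathrm T})^{-1}\big(-N(\bar x;C)\big)\cap(\bar B^{\mathrm T})^{-1}\big(N(\bar y;Q)\big)=\{0\}.$$
At the zero solution it forces $\kappa_E=\infty$. So part (i) contains [10, Theorem 3.1].

**Example 5.1.** Let $C=[-1,1]$, $Q=[0,\infty)$, $\bar A=0$ and $\bar B=1$. This problem appears in [10], where instability is deduced at the nonzero solutions. Here $0\notin\operatorname{int}(\bar AC-\bar BQ)$ and $S(\bar A,\bar B)=[-1,1]\times\{0\}$. By part (ii), $S$ is not Lipschitz-like at the zero solution either.

**Proof of Theorem 5.1.** We use the usual product space reformulation. To $(A,B)$ assign the operator $M(x,y)=Ax-By$. With the chosen norms, this is a linear isometry of $L(X,Z)\times L(Y,Z)$ onto $L(X\times Y,Z)$. It identifies $S$ with the solution map of (SFP) for the sets $C\times Q$ and $\{0\}\subset Z$.

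We have $\widehat N(0;\{0\})=Z^*$ and $\|\bar M^*z_k+(p_k,v_k)\|=r_k$. So the constants $\alpha$ and $\kappa$ of that problem are $\alpha_E$ and $\kappa_E$. Parts (i) and (ii) follow from Theorems 3.1 and 3.2.

For (iii), take a triple as in the statement. Lemma 4.1(ii), applied to $C$ and $Q$ with the common scale $1/k$, gives a sequence as in the definition of $\kappa_E$, with $z_k=z$ and $kt_k\to1$. By Lemma 4.1(i), $\kappa_E$ is at most half the absolute value of the sum.

Conversely, if $\kappa_E<\infty$, choose by diagonalization a sequence along which it is the limit. Pass to a subsequence with $(x_k,y_k)/t_k\to(u,w)$ and $z_k\to z$. Then
$$\bar Au=\bar Bw,\qquad p_k\to-\bar A^{\mathrm T}z,\qquad v_k\to\bar B^{\mathrm T}z.$$
By Lemma 4.1(i), $(u,w,z)$ is one of the listed triples and attains the value $\kappa_E$. This proves the formula, and the criterion follows from part (i). $\square$

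## 6. Conclusion

We have characterized the Lipschitz-likeness of the solution maps of (SFP) and (SEP) at every solution, under perturbations of the operators, and computed the exact moduli. At a nonzero solution the answer is of first order. At the zero solution it is of second order, and curvature of the sets can give stability when Robinson's condition fails. For convex sets, condition (3.2) covers both cases.

The necessity arguments use arbitrary perturbations of rank one and two. If the operators may vary only within a prescribed subspace, such as a sparsity pattern, our conditions remain sufficient. We do not have a characterization in that setting.

## References

1. J.-P. Aubin, Lipschitz behavior of solutions to convex minimization problems, *Math. Oper. Res.* 9 (1984), 87–111.
2. J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
3. M. J. Cánovas, F. J. Gómez-Senent, J. Parra, Regularity modulus of arbitrarily perturbed linear inequality systems, *J. Math. Anal. Appl.* 343 (2008), 315–327.
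4. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994), 221–239.
5. A. L. Dontchev, A. S. Lewis, R. T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.* 355 (2003), 493–517.
6. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.
7. H. Gfrerer, B. S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, *SIAM J. Optim.* 25 (2015), 2081–2119.
8. H. Gfrerer, B. S. Mordukhovich, Robinson stability of parametric constraint systems via variational analysis, *SIAM J. Optim.* 27 (2017), 438–465.
9. H. Gfrerer, J. V. Outrata, On Lipschitzian properties of implicit multifunctions, *SIAM J. Optim.* 26 (2016), 2160–2189.
10. V. T. Huong, H.-K. Xu, N. D. Yen, Stability analysis of split equality and split feasibility problems, arXiv:2410.16856.
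11. V. T. Huong, H.-K. Xu, N. D. Yen, Stability of nonhomogeneous split equality and split feasibility problems with possibly nonconvex constraint sets, arXiv:2411.11019.
12. A. D. Ioffe, Metric regularity and subdifferential calculus, *Russian Math. Surveys* 55 (2000), 501–558.
13. B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, 2006.
14. A. Moudafi, Alternating CQ-algorithms for convex feasibility and split fixed-point problems, *J. Nonlinear Convex Anal.* 15 (2014), 809–818.
15. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* 1 (1976), 130–143.
16. R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
17. A. Uderzo, On Lipschitzian properties of multifunctions defined implicitly by "split" feasibility problems, arXiv:2603.29703.
18. C. Ursescu, Multifunctions with convex closed graph, *Czechoslovak Math. J.* 25 (1975), 438–441.
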